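# Coordinating the Social Optimum in Non-convex Cooperative Aggregative Games: A Nearly Quadratic Lower Bound on the Common Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for cooperative aggregative games steer $n$ agents by a few common variables, such as the aggregate decision and a price. This paper asks how long a common signal must be if every agent is to compute, from the signal and its own cost, its part of an $\varepsilon$-optimal profile. The signal may be chosen with full knowledge of the game. The costs are smooth, decisions are $d$-dimensional, $n\ge 32$ and $\varepsilon\le (nd)^{-2}$. Put $B=d\log(1/\varepsilon)$, and suppose that the optimal aggregate and price leave each agent at most $K\le\varepsilon^{-3d}$ candidate decisions. For $K=1$ the answer is $\Theta(B)$ bits. For $K\ge2$ we prove that $\Omega(\min\{n\log K,\,B^2/\log B\})$ bits are necessary. Conversely, $O(B^2\log(nK))$ bits suffice, which is never more than $O(B^3)$. If each agent also knows the costs of its predecessors, the lower bound persists and $O(B+\min\{n\log K,B^2\})$ bits suffice, which settles that model up to a factor $\log B$.

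**Index Terms.** Cooperative aggregative game, social optimum, non-convex, coordination complexity, lower bound.

## I. Introduction

In an aggregative game, the cost of an agent depends on the other agents only through their average decision. Distributed algorithms exploit this by maintaining a small number of common variables. The Nash equilibrium seeking method of [2] tracks the aggregate. The method of [3], which minimizes a strongly convex social cost, also tracks the average marginal effect of the aggregate on the costs. We call this second variable the price.

Wang, Geng, Chen and Zhao [1] proposed to seek the social optimum of *non-convex* games while tracking only the aggregate, with annealing noise added to the local steps. Their design raises a question about information. How many common variables does it take to tell the agents of a non-convex game where the social optimum is? In particular, would the price, or any fixed number of further trackers, be enough?

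Convexification gives a partial answer. Its error is controlled by the Shapley–Folkman lemma [4], [5], and for smooth convex functions of an aggregate it is of order $d/n$ in total cost [6]. These estimates give no guarantee at finer accuracy. It is also known that *finding* or *verifying* a non-convex optimum can require very long messages [8]–[10]. Those results do not answer the question, because an agent can follow a signal without being able to verify it.

The relevant measure is the coordination complexity of Cummings, Ligett, Radhakrishnan, Roth and Wu [7], which is the closest earlier work. They show that separable convex programs with $d$ coupling constraints can be coordinated approximately with $d$ prices, and they prove an $\Omega(d)$ lower bound for matching. They also describe earlier lower bounds for exchange markets that are linear in the number of traders, including that of [11]. For online knapsack, exact optimality needs a linear number of advice bits when the precision of the weights grows with their number [12]. To our knowledge, the dependence on dimension and accuracy has not been determined for non-convex aggregative games.

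Write $B=d\log(1/\varepsilon)$ for the number of bits in one tracked vector, up to a constant factor. For smooth games with $n\ge32$ and $\varepsilon\le(nd)^{-2}$, the contributions are as follows.

- **(a)** We prove a lower bound of order $\min\{n\log K,B^2/\log B\}$, where $K\le\varepsilon^{-3d}$ bounds the number of candidate decisions of an agent. The nearly quadratic term appears already for $K=2$. It comes from games that satisfy the cost assumptions of [1] and all have the same optimal aggregate, price and value. For unrestricted costs and $n\le B/\log B$, listing all $n$ decisions is optimal up to a constant.

- **(b)** We construct a signal of $O(B^2\log(nK))$ bits that works below the convexification error. If $n\ge d^2$, $K\ge2$, and $n,K,1/\varepsilon$ are polynomial in $d$, the optimal length is therefore $d^2$ up to logarithmic factors, against $d$ for $K=1$.

- **(c)** When agents also know the costs of their predecessors, we determine the optimal length for all these $n$ and $K$ up to a factor $\log B$.

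These results concern information only. The signals are computed from the whole game, and no bound on running time is claimed.

Section II gives preliminaries and the model. Section III designs the signal, and Section IV proves the lower and upper bounds. Section V presents numerical examples, and Section VI concludes.

## II. Preliminaries

This section records two standard tools and then formulates the problem.

### A. Preliminaries

Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $X=[-1,1]^d$. All implied constants are absolute. Two vertices of a hypercube are neighbors if they differ in exactly one coordinate.

**Lemma 1.** Every nonempty set $V$ of vertices of a hypercube contains a vertex with at most $\log|V|$ neighbors in $V$.

*Proof.* The case $|V|=1$ is clear. Otherwise, split $V$ into two nonempty parts along some coordinate. By induction, the smaller part has a vertex with at most $\log|V|-1$ neighbors in that part. This vertex has at most one neighbor in the other part. ∎

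The next lemma produces a smooth cost with prescribed wells. It is proved in the Appendix.

**Lemma 2.** For every finite nonempty $A\subset X$ there is a function $f_A:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient such that, for all $x$,
$$\tfrac14\operatorname{dist}(x,A)^2\le f_A(x)\le\tfrac12\operatorname{dist}(x,A)^2,\qquad \|\nabla f_A(x)-x\|\le\sqrt d .$$

### B. Problem Formulation

Agent $i\in\{1,\dots,n\}$ chooses $x_i\in\mathbb R^d$ and has cost $g_i(x_i,\bar x)$, where $\bar x=\frac1n\sum_j x_j$. The social cost is
$$U(\boldsymbol x)=\sum_{i=1}^n g_i(x_i,\bar x).$$
A global minimizer of $U$ is a *social optimum*. A profile is *$\varepsilon$-optimal* if $U(\boldsymbol x)\le\min U+\varepsilon$. The following assumption is in force throughout.

**Assumption 1.**

- (a) Each $\nabla g_i$ is 1-Lipschitz on $\mathbb R^{2d}$, and $\|\nabla g_i(0,0)\|\le2\sqrt d$.
- (b) Some social optimum lies in $X^n$.
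- (c) $n\ge32$ and $0<\varepsilon\le(nd)^{-2}$.

Put $L=\log(1/\varepsilon)\ge10$ and $B=dL$. By (a), $\|\nabla g_i\|\le4\sqrt d$ on $X\times X$.

For a social optimum $\boldsymbol x^*\in X^n$, define the aggregate, the price and the priced costs by
$$y^*=\bar x^*,\qquad \lambda^*=\frac1n\sum_j\nabla_2g_j(x_j^*,y^*),\qquad h_i(x)=g_i(x,y^*)+\langle\lambda^*,x\rangle .$$
For a function $h$, let
$$R(h;\mu,\sigma)=\{u\in X:\ h(u)\le h(x)+\mu\|x-u\|^2+\sigma\ \text{ for all }x\in\mathbb R^d\}.$$

**Lemma 3.** For every $i$, we have $x_i^*\in R(h_i;\frac3{2n},0)$. In particular, $\nabla h_i(x_i^*)=0$.

*Proof.* Let agent $i$ alone move to $x=x_i^*+\Delta$, so that the aggregate moves by $\Delta/n$. Expand all $n$ costs to first order in their second argument. The remainders total at most $\|\Delta\|^2/(2n)$. Replacing $\nabla_2g_i(x,y^*)$ by $\nabla_2g_i(x_i^*,y^*)$ adds an error of at most $\|\Delta\|^2/n$. Since $U$ cannot decrease,
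$$0\le h_i(x)-h_i(x_i^*)+\tfrac3{2n}\|\Delta\|^2 .\qquad∎$$

The aggregate and the price thus confine each agent to its approximate best responses. We measure non-convexity by how many of these remain.

**Definition 1.** Let $R_i=R(h_i;\frac4n,\varepsilon^6)$. A game has *at most $K$ candidates* if, for some social optimum in $X^n$, no $R_i$ contains $K+1$ points at pairwise $\ell_\infty$-distances greater than $\varepsilon^2$. The class of these games is denoted by $\mathcal G_K$.

**Example 1.** Taking $x=u-\frac12\nabla h_i(u)$ shows that $\|\nabla h_i(u)\|\le2\varepsilon^3$ on $R_i$. This gives the first two cases below.

- If every $g_i(\cdot,y)$ is $4\varepsilon$-strongly convex, the game is in $\mathcal G_1$.
- If every $h_i$ is $C^2$ with at most $K$ critical points in $X$, all nondegenerate, the game is in $\mathcal G_K$ for small $\varepsilon$.
- Every game is in $\mathcal G_K$ for $K=\lfloor\varepsilon^{-3d}\rfloor$, because $\lceil2\varepsilon^{-2}\rceil^d$ cubes of side $\varepsilon^2$ cover $X$.

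From now on, $1\le K\le\varepsilon^{-3d}$. The first part of the next definition follows [7].

**Definition 2.** In a *scheme* of length $\ell$, a coordinator who knows the game broadcasts $\ell$ bits. Agent $i$ then computes $x_i$ from these bits and $g_i$. In an *ordered scheme*, agent $i$ may use $g_1,\dots,g_i$. Everyone knows $n,d,\varepsilon,K$, and shared and private randomness are allowed. We write $\mathcal C_K$ for the least length of a scheme that gives an $\varepsilon$-optimal profile with probability at least $1/2$ for each game in $\mathcal G_K$. The corresponding quantity for ordered schemes is $\vec{\mathcal C}_K$.

Clearly $\vec{\mathcal C}_K\le\mathcal C_K$. Ordered schemes allow unlimited communication along any fixed acyclic network, after the agents are numbered in a topological order.

**Remark 1.** The search direction in [1] is $\nabla_1g_i+\frac1n\nabla_2g_i$, the derivative of the agent's own cost. In Example 1 of [1], it vanishes at the Nash equilibrium $(\frac34,\frac74)$ and equals $-\frac53$ for both agents at the social optimum $(\frac13,\frac43)$. The price term is therefore missing even in a convex game, and we do not use the convergence theorem of [1]. Our lower bound shows that supplying the price does not determine the optimum either.

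## III. Algorithm Design

We first reduce the game to a finite allocation problem. We then show how a few alternatives rejected by other agents tell an agent which candidate to choose.

### A. Reduction to Finite Lists

Put $M=\lceil\varepsilon^{-4}\rceil$, $H=5dM$ and
$$r=\lceil d\log(4nH+1)\rceil=O(B).$$

**Lemma 4.** For each game in $\mathcal G_K$ there is a header of $O(B)$ bits with the following property. From the header and $g_i$, agent $i$ can compute a list $A_i\subset\{-M,\dots,M\}^d$ with $1\le|A_i|\le K$, and integer costs $c_i:A_i\to[-H,H]$. For some $s\in A_1+\dots+A_n$, every solution $\boldsymbol w$ of
$$\min\Big\{\sum_i c_i(w_i):\ w_i\in A_i,\ \sum_i w_i=s\Big\}\tag{1}$$
gives an $\varepsilon$-optimal profile $\boldsymbol w/M$.

*Proof.* Take the optimum in Definition 1. Round $y^*$, $\lambda^*$ and $x_i^*$ to nearest points $\hat y$, $\hat\lambda$ and $z_i$ of the grid $M^{-1}\mathbb Z^d$. Each rounding error is at most $\delta=\sqrt d/M$. The header is $(\hat y,\hat\lambda)$, and it takes $O(B)$ bits.

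By Lemma 3, $h_i(z_i)\le h_i(x_i^*)+\delta^2/2$. Also, $\|x-x_i^*\|^2\le\frac43\|x-z_i\|^2+4\delta^2$. Applying Lemma 3 again gives $z_i\in R(h_i;\frac2n,\delta^2)$.

Let $\hat h_i=g_i(\cdot,\hat y)+\langle\hat\lambda,\cdot\rangle$. The difference $\hat h_i-h_i$ is $2\delta$-Lipschitz, and $2\delta t\le t^2/n+n\delta^2$ for all $t$. Passing from either function to the other therefore adds at most $1/n$ to $\mu$ and $n\delta^2$ to $\sigma$. Hence
$$z_i\in\hat R_i:=R(\hat h_i;\tfrac3n,2n\delta^2)\subset R(h_i;\tfrac4n,3n\delta^2)\subset R_i .$$

Agent $i$ greedily selects, in lexicographic order, a maximal set of grid points of $\hat R_i$ at pairwise $\ell_\infty$-distances greater than $\varepsilon^2$. Let $A_i$ be $M$ times this set. Then $|A_i|\le K$, and some $u_i\in A_i$ satisfies $\|u_i/M-x_i^*\|_\infty\le2\varepsilon^2$. Put
$$c_i(u)=\big\lfloor M\big(g_i(u/M,\hat y)-g_i(0,\hat y)\big)\big\rfloor,\qquad s=\sum_i u_i .$$

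On $X\times X$, moving one argument by $t$ in $\ell_\infty$ changes $g_i$ by at most $4dt$. In particular, $|c_i|\le H$. If $\boldsymbol w$ solves (1), the aggregate of $\boldsymbol w/M$ is within $3\varepsilon^2$ of $\hat y$ in $\ell_\infty$. Therefore
$$\begin{aligned}U(\boldsymbol w/M)&\le\sum_i g_i(w_i/M,\hat y)+12nd\varepsilon^2\\&\le\sum_i g_i(u_i/M,\hat y)+n/M+12nd\varepsilon^2\\&\le U(\boldsymbol x^*)+25nd\varepsilon^2\le U(\boldsymbol x^*)+\varepsilon .\qquad∎\end{aligned}$$

From now on, $\boldsymbol w$ is the lexicographically first solution of (1).

### B. Signal Design

A *record* of agent $i$ is an integer triple $e=(i,a,c)$, where $a\in\mathbb Z^d\setminus\{0\}$, $\|a\|_\infty\le2H$ and $|c|\le2H$. Its negative is $-e=(i,-a,-c)$. A record, or a blank symbol, can be written with $3r$ bits. For distinct $u,v\in A_i$, the move from $u$ to $v$ has the record
$$e_i(u,v)=\big(i,\ v-u,\ c_i(v)-c_i(u)\big)=-e_i(v,u).$$
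The records $e_i(w_i,v)$ are called *true*. We use three properties of sets of records.

- A set is *simple* if its records belong to distinct agents.
- A nonempty simple set with $\sum a=0$ is *improving* if $\sum c<0$, or if $\sum c=0$ and the vector $a$ of its lowest-numbered agent is lexicographically negative.
- A set is *admissible* if it has no improving subset.

The set of all true records is admissible. Indeed, carrying out an improving set of true moves would give a feasible point of (1) that is cheaper than $\boldsymbol w$, or equally cheap and lexicographically earlier.

For a simple set $T$, the *cube* $[T]$ consists of the $2^{|T|}$ sets obtained by negating some of its records.

**Lemma 5.** Every cube has at most $2^r$ admissible members.

*Proof.* Suppose that distinct members $T'$ and $T''$ have the same vector $\sum a$. Let $D\subset T'$ consist of the records that are negated in $T''$. Then $\sum_D a=0$, so one of $D\subset T'$ and $-D\subset T''$ is improving. Admissible members therefore have distinct sums, and there are at most $(4nH+1)^d$ possible sums. ∎

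By Lemmas 1 and 5, we can order the admissible members of each cube so that each has at most $r$ neighbors later in the order. To do so, repeatedly remove a vertex of smallest degree. Fix these orders in advance. They do not depend on the game.

Let $T$ be simple, let $e$ be a record of agent $i$, and let $T_{-i}$ be $T$ without its record of agent $i$, if there is one. We say that $T$ *endorses* $e$ if

- $T_{-i}\cup\{e\}$ is admissible, and
- $T_{-i}\cup\{-e\}$ is either inadmissible or earlier in the order.

A set never endorses both $e$ and $-e$. By the choice of the orders, every admissible simple set $T$ satisfies
$$\#\{e\in T:\ T\text{ does not endorse }e\}\le r.\tag{2}$$

---

**Algorithm 1: Coordination by rejected alternatives**

**Initialize:** Put $m=24r$ and $J=\lceil4\log(nK)\rceil$. The coordinator broadcasts the header of Lemma 4 and gives each true record weight 1. The weight of an agent is the total weight of its records.

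**For** $j=1,\dots,J$, with $W$ the total weight at the start of the round, the coordinator does the following.

1. Broadcast $(i,w_i)$ for the $m$ heaviest remaining agents, or for all of them if fewer remain. Remove these agents and their records.
2. Broadcast a simple set $T_j$ of at most $3m$ true records, chosen so that the remaining true records not endorsed by $T_j$ have weight at most $W/8$.
3. Double the weights of those unendorsed records.

**Agent $i$:** If named in Step 1, play $w_i/M$. Otherwise, play $u/M$, where $u\in A_i$ is such that, for every other $v\in A_i$, more than half of $T_1,\dots,T_J$ endorse $e_i(u,v)$.

---

**Remark 2.** Endorsement is an instance of the one-inclusion predictor [13], and the reweighting is boosting [14]. Alon, Hanneke, Holzman and Moran [15] combined these tools to compress samples from partial concept classes. What makes them apply here is Lemma 5, together with the reduction to pairwise moves. As a result, the coordinator never has to describe a whole list or cost function.

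## IV. Main Results

We first prove the lower bound, and then analyze Algorithm 1 and an ordered scheme.

### A. Lower Bound

Call two games *conflicting* if, for some $i$, they have the same $g_1,\dots,g_i$ and no decision of agent $i$ occurs in $\varepsilon$-optimal profiles of both. If $\mathcal G_K$ contains $F$ pairwise conflicting games, then
$$\vec{\mathcal C}_K\ge\log F-1.\tag{3}$$
Indeed, once all randomness is fixed, each of the $2^\ell$ signals succeeds for at most one of these games. Averaging gives $2^\ell\ge F/2$.

Put
$$q=\Big\lfloor\log\frac1{2\sqrt{n\varepsilon}}\Big\rfloor,\qquad b=dq,\qquad\rho=2^{1-q}\ge4\sqrt{n\varepsilon}.$$
Since $n\le\varepsilon^{-1/2}$ and $L\ge10$, we have $q\ge\lfloor L/4-1\rfloor\ge L/12$. Thus $B/12\le b\le B$.

The construction hides $P$ markets in the digits of the aggregate. Each market has its own price with $N$ digits, and an agent knows a prefix of a price but needs the next digit. The use of prefixes comes from the one-way communication bound for comparing two integers [16]. The gain here is that all markets share one block of digits for their costs. A decision then needs only about $P\log N+N$ digits, while the prices contain $PN$ digits.

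**Lemma 6.** Let $P,N,\nu\ge1$ and $Q\ge2$ be integers with $Q^\nu\le K$ and
$$P\,(NQ)^P\,Q^{N+1}\le2^b.\tag{4}$$
Call $(t,j)$, for $1\le t\le P$ and $1\le j\le N$, a *cell* of level $j$. Suppose that the cells can be divided among $n_0\le n/2$ agents so that each receives between 1 and $\nu$ cells, all of one level. Then $\mathcal G_K$ contains $Q^{PN}$ pairwise conflicting games, all with $y^*=\lambda^*=0$ and $\min U=0$.

*Proof.* Call these $n_0$ agents *active*, and number them $1,\dots,n_0$ by nondecreasing level. The games are indexed by arrays $\theta\in\{0,\dots,Q-1\}^{P\times N}$.

*Step 1: the hidden markets.* Define the price of market $t$ and its prefixes by
$$p_t=\sum_{l=1}^N\theta_{tl}Q^{N-l},\qquad p_{tj}=\sum_{l<j}\theta_{tl}Q^{N-l}.$$
For $u\in\{0,\dots,Q-1\}$, let
$$\varphi_{tj}(u)=\sum_{k=1}^u\big(p_{tj}+kQ^{N-j}\big)\in[0,Q^{N+1}).$$
The $k$-th summand is an integer, and it is at most $p_t$ exactly when $k\le\theta_{tj}$. Hence
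$$u\mapsto\varphi_{tj}(u)-(p_t+\tfrac12)u\quad\text{has the unique minimizer }u=\theta_{tj}.\tag{5}$$

*Step 2: packing.* Put $S=NQ$. An active agent $i$ chooses a value $u_{tj}\in\{0,\dots,Q-1\}$ for each of its cells. As in standard subset-sum reductions, encode this choice by the integer
$$\operatorname{code}_i(u)=\sum_{(t,j)\text{ held by }i}\big(u_{tj}S^{t-1}+\varphi_{tj}(u_{tj})S^P\big).$$
Different choices have different codes, and all codes are below $2^b$ by (4).

We claim that
$$\sum_{i\le n_0}\operatorname{code}_i(u)=\sum_{i\le n_0}\operatorname{code}_i(\theta)\quad\Longrightarrow\quad u=\theta.\tag{6}$$
Since $\sum_j u_{tj}<S$, no carries occur in the lowest $P$ digits in base $S$. Equal totals therefore imply
$$\sum_j u_{tj}=\sum_j\theta_{tj}\ \text{ for every }t,\qquad\sum_{t,j}\varphi_{tj}(u_{tj})=\sum_{t,j}\varphi_{tj}(\theta_{tj}).$$
So the sum over all cells of the functions in (5) has the same value at $u$ as at $\theta$. By (5), $u=\theta$.

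*Step 3: the games.* Write a code with $d$ digits in base $2^q$, and map its digit vector $z$ to the point $\rho z-\boldsymbol 1\in X$. For an active agent $i$, let $Z_i$ be the set of points obtained from its choices. Let $x_i^*\in Z_i$ be the point obtained from $\theta$.

For $i\le n_0$, give agent $n_0+i$ the single point $x^*_{n_0+i}=-x_i^*$. Give every remaining agent the single point $x_i^*=0$. For all these agents, $Z_i=\{x_i^*\}$. Define
$$g_i(x,y)=f_{Z_i}(x)+\sqrt{1+\|y\|^2}-1.\tag{7}$$
By Lemma 2, Assumption 1(a) holds and $U\ge0=U(\boldsymbol x^*)$. Moreover, $y^*=\lambda^*=0$ and $h_i=f_{Z_i}$.

Let $u\in R_i$ and $D=\operatorname{dist}(u,Z_i)$. Comparing $u$ with its nearest point of $Z_i$ gives $\frac14D^2\le\frac4nD^2+\varepsilon^6$. As $n\ge32$, it follows that $D\le3\varepsilon^3$. Since $6\varepsilon^3\le\varepsilon^2$ and $|Z_i|\le Q^\nu$, the game lies in $\mathcal G_K$.

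*Step 4: $\varepsilon$-optimal profiles.* Suppose that $U(\boldsymbol x)\le\varepsilon$, and let $a_i\in Z_i$ be nearest to $x_i$. Then $\sum_i\|x_i-a_i\|^2\le4\varepsilon$ and $\|\bar x\|^2\le3\varepsilon/n$. Consequently,
$$\Big\|\sum_i a_i\Big\|\le2\sqrt{n\varepsilon}+\sqrt{3n\varepsilon}<\rho .$$
But $\sum_i a_i=\sum_{i\le n_0}(a_i-x_i^*)$ belongs to $\rho\mathbb Z^d$, so it is zero. A code is a linear function of its digit vector, so (6) gives $a_i=x_i^*$ for all $i$. Thus $\|x_i-x_i^*\|\le2\sqrt\varepsilon<\rho/2$.

*Step 5: conflict.* Let $\theta\ne\theta'$, and let $j$ be the first level at which they differ. Choose an agent $i$ holding a level-$j$ cell in which they differ. The maps $\operatorname{code}_1,\dots,\operatorname{code}_i$, and hence the costs $g_1,\dots,g_i$, depend only on levels below $j$. They therefore agree in the two games. However, the two points $x_i^*$ are at distance at least $\rho$. By Step 4, the games conflict. ∎

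**Theorem 1 (Lower bound).** There is an absolute constant $c_0>0$ such that, under Assumption 1 and for $1\le K\le\varepsilon^{-3d}$,
$$\mathcal C_K\ge\vec{\mathcal C}_K\ge c_0\Big(B+\min\Big\{n\log K,\ \frac{B^2}{\log B}\Big\}\Big).$$

*Proof.* For $\theta\in X$, take
$$g_1=\tfrac12\|x\|^2,\qquad g_i=\tfrac12\|x\|^2-\tfrac n{n-1}\langle\theta,y\rangle\quad(i\ge2).\tag{8}$$
This game lies in $\mathcal G_1$, and $U-\min U=\frac12\sum_i\|x_i-\theta\|^2$. Values of $\theta$ on a grid of spacing $3\sqrt\varepsilon$ give at least $(2/(3\sqrt\varepsilon))^d$ games that conflict at agent 1. By (3),
$$\vec{\mathcal C}_K\ge d(L/2-0.6)-1\ge B/3.\tag{9}$$
This proves the theorem if $K=1$ or $b<8$.

Otherwise, put
$$N=\min\{\lfloor n/2\rfloor,\lfloor b/8\rfloor\},\quad\kappa=\Big\lfloor\frac b{8N}\Big\rfloor,\quad\gamma=\Big\lfloor\frac n{2N}\Big\rfloor,\quad\nu=\Big\lfloor\frac{\log K}\kappa\Big\rfloor .$$
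Then $b/16\le N\kappa\le b/8$ and $n/4\le\gamma N\le n/2$.

If $\nu=0$, then $\kappa>\log K\ge1$, which forces $N=\lfloor n/2\rfloor$. In that case $n\log K\le4N\kappa\le B$, and (9) again suffices.

If $\nu\ge1$, take $Q=2^\kappa$ and
$$P=\min\Big\{\gamma\nu,\ \Big\lfloor\frac b{2(\kappa+\log N)}\Big\rfloor\Big\}.$$
We have $1\le P\le b/2$, because $1\le\kappa+\log N\le b/4$. The logarithm of the left side of (4) is at most $\log(b/2)+b/2+b/4\le b$. Each level can be divided among at most $\gamma$ agents. Lemma 6 and (3) now give $\vec{\mathcal C}_K\ge PN\kappa-1$.

If $P=\gamma\nu$, then $PN\kappa\ge\frac18n\log K$. Otherwise,
$$PN\kappa\ge\frac{bN\kappa}{8\max\{\kappa,\log b\}}\ge\min\Big\{\frac{nb}{32},\ \frac{b^2}{128\log b}\Big\}.$$
Finally, $B/12\le b\le B$ and $\log K\le36b$. Together with (9), these bounds prove the theorem. ∎

The games (7) and (8) satisfy Assumptions 2 and 3 of [1] with the common function $G(x,y)=\frac12\|x\|^2$. Theorem 1 also limits what any collection of real-valued trackers can determine.

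**Corollary 1.** Let $\alpha\ge1$, and let $\pi_1,\dots,\pi_n$ be fixed maps. Suppose that every game satisfying Assumption 1 has a vector $z\in[-\varepsilon^{-\alpha},\varepsilon^{-\alpha}]^p$ such that $(\pi_i(g_i,z'))_{i\le n}$ is $\varepsilon$-optimal whenever $\|z'-z\|_\infty\le\varepsilon^\alpha$. Then
$$p\ge\frac{c_0}{3\alpha}\,d\,\min\Big\{n,\frac B{\log B}\Big\}.$$

*Proof.* Rounding $z$ toward zero on the grid $\varepsilon^\alpha\mathbb Z^p$ gives a scheme of length at most $3\alpha pL$. Apply Theorem 1 with $K=\lfloor\varepsilon^{-3d}\rfloor$. ∎

For fixed $n,d,\alpha$ and small $\varepsilon$, the common variables must therefore have dimension of order $nd/\alpha$. The trackers of [1] and [3] have dimensions $d$ and $2d$.

**Remark 3.** The corollary does not rule out convergence of annealing methods. Repeated two-way exchanges let each agent build up a private state. The corollary says that a few limiting common variables cannot replace this state.

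### B. Upper Bounds

**Theorem 2 (Private costs).** Under Assumption 1, Algorithm 1 produces an $\varepsilon$-optimal profile for every game in $\mathcal G_K$, and
$$\mathcal C_K=O\big(B+\min\{n\log K,\ B^2\log(nK)\}\big).$$
In particular, $O(B^3)$ bits suffice for all games satisfying Assumption 1.

*Proof.* The header and the positions of the $w_i$ in their lists take $O(B+n\log K)$ bits. It remains to analyze Algorithm 1.

We first show that Step 2 is possible. If no records remain, take $T_j=\emptyset$. Otherwise, each remaining agent has weight at most $W/m$ after Step 1. Write $\omega_e$ for the weight of record $e$. Let each remaining agent independently select at most one of its true records, selecting $e$ with probability $m\omega_e/W$. The resulting set $T$ is simple and admissible, and $\mathbb E|T|\le m$.

Whether $T$ endorses a record $e$ of agent $i$ depends only on $T_{-i}$. This event is therefore independent of the event $e\in T$. By (2),
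$$\sum_e\frac{m\omega_e}W\,\mathbb P(e\text{ is not endorsed})=\mathbb E\,\#\{e\in T:\ e\text{ is not endorsed}\}\le r .$$
The expected unendorsed weight is thus at most $W/24$. By Markov's inequality, this weight exceeds $W/8$ with probability at most $1/3$, and $|T|>3m$ with probability at most $1/3$. A suitable $T_j$ therefore exists.

Each round multiplies the total weight by at most $9/8$. If a surviving true record is unendorsed in $f$ rounds, then $2^f\le nK(9/8)^J$. Hence
$$f\le J/4+J\log(9/8)<J/2 .$$
For an unnamed agent, $u=w_i$ therefore passes the decoding test. Any other $u$ fails, because $e_i(u,w_i)$ is the negative of a true record and is endorsed in fewer than half of the rounds. All agents thus recover their parts of $\boldsymbol w$, and Lemma 4 applies.

Each round broadcasts at most $4m$ items of $3r$ bits. The total length is $O(B+r^2J)=O(B^2\log(nK))$. The last assertion follows from Example 1. ∎

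In the ordered model, the factor $\log(nK)$ can be removed. The proof adapts the counting of shattered sets in [18] and [15] to choices from lists of arbitrary size.

**Theorem 3 (Ordered agents).** Under Assumption 1,
$$\vec{\mathcal C}_K=O\big(B+\min\{n\log K,\ B^2\}\big).$$

*Proof.* By Theorem 2, it is enough to give an ordered scheme of length $O(B^2)$. Send the header first.

Let $E$ be a set of records of agents $1,\dots,i$. Call a cube *free for $E$* if $E\cup T$ is admissible for every member $T$ of the cube. Let $s_i(E)$ count the free cubes that involve only agents after $i$, including the cube $\{\emptyset\}$ when it is free. By Lemma 5, a free cube has dimension at most $r$. Hence $s_0(\emptyset)\le2^{3r^2}$.

For $u\in A_i$, put $E_i(u)=\{e_i(u,v):v\in A_i,\ v\ne u\}$. We claim that, for every set $E$ of records of agents before $i$,
$$\sum_{u\in A_i}s_i\big(E\cup E_i(u)\big)\le s_{i-1}(E).\tag{10}$$

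Fix a cube $[T]$ on agents after $i$, and let $I$ be the set of $u$ for which it is free for $E\cup E_i(u)$. This cube contributes $|I|$ to the left side. Suppose that $I\ne\emptyset$, and let $u_0$ be its lexicographically first element. Then $[T]$ is free for $E$.

For every $v\in I\setminus\{u_0\}$, the cube $[T\cup\{e_i(u_0,v)\}]$ is also free for $E$. Indeed, the added record lies in $E_i(u_0)$, and its negative lies in $E_i(v)$. These cubes are distinct, because the vectors $v-u_0$ are distinct and lexicographically positive.

We have found $|I|$ cubes counted by the right side. Each of them determines $[T]$ when its record of agent $i$, if any, is deleted. Summing over $[T]$ proves (10).

Now start with the interval $\{1,\dots,s_0(\emptyset)\}$ and $E=\emptyset$. At stage $i$, assign to the elements $u\in A_i$, in lexicographic order, consecutive disjoint blocks of the current interval with sizes $s_i(E\cup E_i(u))$. They fit by (10). Keep the block of $w_i$, and add $E_i(w_i)$ to $E$.

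After stage $n$, the set $E$ consists of all true records and is admissible. The last block therefore has exactly one element. The coordinator broadcasts it with $3r^2$ bits. Agent $i$ knows $(A_j,c_j)$ for $j\le i$, so it can repeat the first $i$ stages, each time keeping the block that contains this element. It thereby recovers $w_i$, and Lemma 4 completes the proof. ∎

Theorems 1 and 3 determine $\vec{\mathcal C}_K$ up to a factor $O(\log B)$. When $n\log K\le B^2/\log B$, both $\mathcal C_K$ and $\vec{\mathcal C}_K$ are $\Theta(B+n\log K)$.

## V. Numerical Examples

Take $P=1$, $N=3$ and $Q=2$ in Lemma 6. Each of three active agents chooses between the code $0$ and one positive code. One may think of a vehicle that either waits or charges a fixed amount.

| $\theta$ | Positive codes of agents 1, 2, 3 | Required total |
|---|---|---|
| 000 | 25, 13, 7 | 0 |
| 001 | 25, 13, 7 | 7 |
| 010 | 25, 13, 19 | 13 |
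| 011 | 25, 13, 19 | 32 |
| 100 | 25, 37, 31 | 25 |
| 101 | 25, 37, 31 | 56 |
| 110 | 25, 37, 43 | 62 |
| 111 | 25, 37, 43 | 105 |

In each row, only the subset marked by $\theta$ has the required total. For any two rows, the first agent that must act differently has the same data in both, and so do its predecessors. Eight different signals are therefore needed for certain success.

For a larger instance, take $d=24$ time slots, $n=2^{13}$ and $\varepsilon=2^{-47}$. Then $b=384$, and (4) holds with $P=31$, $N=128$ and $Q=2$. Each of the 3968 active agents has two schedules, each specified by 384 bits. By Lemma 6 and (3), every scheme needs at least 3967 bits. This is essentially one bit per active agent, although the optimal aggregate and price are zero in all these games.

## VI. Conclusion

For smooth aggregative games at accuracy $\varepsilon\le(nd)^{-2}$, a second candidate per agent raises the length of the common signal from order $B$ to at least order $B^2/\log B$, once there are that many agents. No fixed number of trackers of polynomial range and precision therefore determines the social optimum.

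The lower bound is tight up to a factor $\log B$ for ordered agents, and up to a factor $\log B\cdot\log(nK)$ for private costs. The latter factor can be as large as order $B\log B$ when $n$ or $K$ is exponential in $B$. In that regime, the exact order between $B^2/\log B$ and $B^3$ remains open.

## Appendix: Smooth Costs with Prescribed Wells

*Proof of Lemma 2.* Following Lasry and Lions [17], define
$$f_A(x)=\sup_z\Big\{\tfrac14\operatorname{dist}(z,A)^2-\tfrac12\|x-z\|^2\Big\}.$$
Taking $z=x$ gives the lower bound. The inequality $\|z-a\|^2\le2\|z-x\|^2+2\|x-a\|^2$, for $a\in A$, gives the upper bound.

The function $f_A+\frac12\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Next, the function
$$\psi(z)=\min_{a\in A}\Big\{\tfrac14\|a\|^2-\tfrac12\langle a,z\rangle\Big\}$$
is concave and $\frac12\sqrt d$-Lipschitz, and
$$f_A(x)-\tfrac12\|x\|^2=\sup_v\big\{\psi(2x+2v)-\|v\|^2\big\}.$$
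The expression in braces is jointly concave in $(x,v)$ and $\sqrt d$-Lipschitz in $x$. Hence $f_A-\frac12\|\cdot\|^2$ is concave and $\sqrt d$-Lipschitz.

A function $f$ with $f+\frac12\|\cdot\|^2$ convex and $f-\frac12\|\cdot\|^2$ concave has a 1-Lipschitz gradient [17]. The Lipschitz bound above then gives $\|\nabla f_A(x)-x\|\le\sqrt d$. ∎
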